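# Approximating Markov Random Fields and Unique Games with an ℓp Rayleigh Quotient

Claude

*Autonomous unpublished manuscript*

## Abstract

For pairwise Markov Random Fields (MRFs) with $n$ sites, $k$ labels and nonnegative log-potentials, polynomial-time approximation of the MAP objective stalls at a ratio of roughly $1/k$. We ask what can be done in time $\exp(n^\alpha k^{O(1)}\log n)$ for small $\alpha>0$. We obtain the ratio $\Omega(k^{-1+c\alpha/\log(e/\alpha)})$, with $c>0$ absolute, on every graph and for all nonnegative potentials. For unique games with a fixed alphabet and optimum at least $1-\varepsilon$, we satisfy 99% of the constraints in time $\exp(n^{O(\varepsilon\log(1/\varepsilon))})$. The best previous exponent known to us is $O(\varepsilon^{1/3})$. Both results come from normalizing the Rayleigh quotient by an $\ell_p$ norm, with $p<2$.

## 1 Introduction

Spectral methods for MAP inference are attractive because they ask little of the graph or of the potentials. Cour and Shi [1] replace the quadratic objective by a normalized quotient, whose maximizer is an eigenvector. Their normalization makes that vector flat. When it is nonnegative, it can be discretized to at least $1/k$ of the optimum. They observe that changing the normalization while enforcing nonnegativity would approach the optimum, but that the resulting problem is NP-hard.

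This leaves open how accuracy improves as one moves from a single eigenvector towards exhaustive search. In polynomial time, no ratio $k^{-1+\gamma}$ with fixed $\gamma>0$ is achievable for all $k$, unless P = NP [5]. We therefore allow time exponential in $n^\alpha$. Throughout, $0<\alpha\le1$ and

$$P=\frac4\alpha\ln\frac e\alpha .$$

With $k$ and the other parameters fixed, we give randomized algorithms running in time $\exp(O(n^\alpha\log n))$, with the following guarantees in expectation.

- For *arbitrary nonnegative potentials*, the ratio is $k^{-1+1/(12P)}/64$ (theorem 4.2).
- For *unique games* of optimum at least $1-\varepsilon$, where $\varepsilon\le1/100$, the value is at least $1-O(\sqrt{\varepsilon P})$ and at least $\Omega(e^{-O(\varepsilon P)})$ (theorem 5.1).
- For *$d$-to-$d$ games* of optimum at least $\nu$, the value is at least $(\nu/64d)^{4P}$ (theorem 5.2).

The closest work is the subexponential algorithm of Arora, Barak and Steurer [8] and its refinements [9, 10, 11]. Where our bounds have $P$, theirs have $\alpha^{-3}$ for unique games and $\alpha^{-2}$ for $d$-to-1 games. Under the Exponential Time Hypothesis (ETH), it follows that a reduction proving the Unique Games Conjecture with completeness $1-\varepsilon$ needs a polynomial blow-up of degree $\Omega(1/(\varepsilon\log(1/\varepsilon)))$.

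Like [1], we change the denominator of the Rayleigh quotient, but we change it so as to reward concentration. The resulting vector is used to reweight the graph, and the reweighted graph has few large eigenvalues.

Sections 2 and 3 give definitions and earlier results. Section 4 introduces the quotient and treats arbitrary potentials. Section 5 treats games. Section 6 gives the algorithm for the quotient, and section 7 discusses limits. We report no experiments.

## 2 Problem formulation and preliminaries

**General MRF formulation** There are $n\ge2$ sites, each taking one of $k\ge2$ labels. For $i\ne j$ we are given nonnegative $k\times k$ matrices $W_{ij}=W_{ji}^{\mathsf T}$. We maximize

$$\mathrm{val}(X)=\sum_{i\ne j}W_{ij}(X_i,X_j),$$

and write OPT for the maximum. All sums over pairs are over ordered pairs. Nonnegative unary terms can be written as potentials to one extra site.

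**Definitions** A *unique game* has $W_{ij}=w_{ij}\Pi_{ij}$, where the weights $w_{ij}\ge0$ sum to 1 and each $\Pi_{ij}$ is an average of permutation matrices. Thus parallel constraints are allowed. Probabilities concerning "the constraint on $ij$" include the choice of its permutation.

In a *$d$-to-$d$ game*, each row and column of $W_{ij}$ sums to at most $d\,w_{ij}$, again with $\sum w_{ij}=1$. This includes weighted $d$-to-1 constraints.

Running times omit factors polynomial in the input length. The rounding algorithms treat real arithmetic, including powers, as exact. Corollary 7.1 does not depend on this convention.

### 2.1 Semidefinite relaxation

We use the Lasserre hierarchy [17]. A *pseudo-distribution* $\mu$ of level $\ell$ is a linear functional $\tilde{\mathbb E}$ on the span of the functions of at most $2\ell$ sites. It satisfies $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}g^2\ge0$ for every $g$ in the span of the functions of at most $\ell$ sites.

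We need three standard facts (see [11]).

- On any $\ell$ sites, $\mu$ is a true distribution.
- Conditioning on the labels of $s<\ell$ sites gives a pseudo-distribution of level $\ell-s$. In particular, the covariance matrix of the label indicators remains positive semidefinite (PSD).
- A feasible $\mu$ maximizing $\tilde{\mathbb E}\,\mathrm{val}$ to within $2^{-b}$ can be found in time $(nk)^{O(\ell)}\mathrm{poly}(b)$.

We write $\mu_{ia}$ and $\mu_{ia,jb}$ for the marginals. The next lemma is the conditioning argument of [11, 12].

**Lemma 2.1 (conditioning)** *Let $\mu$ have level $\ell+1$, and let $m$ be a nonzero measure on sites with total mass at most 2. There is a random conditioning $\mu'$ of $\mu$, with $(nk)^{O(\ell)}$ outcomes, which preserves pair marginals in expectation. Its expected covariance matrix $C$ is PSD, and the $k\times k$ blocks of $C$ satisfy*

$$\sum_{i,j}m_im_j\|C_{ij}\|_F^2\le\frac{8\ln k}{\ell}.$$

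**Proof** see appendix.

We will also use the following inequality. Let $M$ be symmetric with $\|M\|\le1$, and let $Q$ project onto its eigenvalues above $\tau\in(0,1)$. Then $M\preceq\tau I+(1-\tau)Q$. If $Q$ has rank at most $r$ and $G$ is PSD, this gives

$$\mathrm{tr}(MG)\le\tau\,\mathrm{tr}\,G+(1-\tau)\,\mathrm{tr}(QG)\le\tau\,\mathrm{tr}\,G+(1-\tau)\sqrt r\,\|G\|_F.\tag{1}$$

## 3 Previous work on approximating the MAP

**Polynomial time** The ratio $1/k$ is attained by linear programming [3] and by the $\ell_2$ relaxation of Leordeanu and Hebert [2]. Kindler, Kolla and Trevisan [4] obtain $\Omega(\log k/k)$. Minzer and Zheng [5] prove NP-hardness of the ratio $k^{-1+\gamma}$ for every $\gamma>0$ and large $k$. A proof of Khot's Unique Games Conjecture [6] was recently announced [7]. None of our proofs uses these hardness results.

**Subexponential time** Arora, Barak and Steurer [8] show that a graph with many large eigenvalues has a small set that expands poorly. They remove such sets and recurse inside them until every piece has few large eigenvalues. Steurer [9, 10] sharpens the analysis and extends it to $d$-to-1 games. Barak, Raghavendra and Steurer [11] solve the pieces by conditioning. Hopkins, Schramm and Trevisan [13] give linear programming analogues.

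That recursion pays for a Cheeger inequality at every level. We retain conditioning and threshold rounding, but replace the recursion by one variational problem.

**Related ideas** Maximizing a size-penalized density is a familiar way to find an expanding subgraph [16]. Our quotient is a spectral counterpart. Relations between hypercontractivity, expansion and eigenspace dimension appear in [14]. Our search for a good vector extends Boyd's power method for $\ell_p$ norms [15].

## 4 The ℓp Rayleigh quotient

Let $B$ be a symmetric nonnegative $N\times N$ matrix. For $0<\theta<1$, put $1/p=(1+\theta)/2$ and $1/q=(1-\theta)/2$, and consider

$$\max_{x,y\ge0}\ \frac{x^{\mathsf T}By}{\|x\|_p\,\|y\|_p}.\tag{2}$$

Here is the motivation. Changing the norm from $\ell_2$ to $\ell_p$ costs a factor of at most $N^\theta$. At a maximizer, the weights $x_iB_{ij}y_j$ have marginals proportional to $x_i^p$ and $y_j^p$. Optimality then says that the random walk on these weights is a contraction from $L^p$ to $L^q$. Iterating this inequality bounds its spectrum.

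We cannot solve (2) exactly, but a local search gives the same consequences. We record them first.

**Definitions** A *$k$-lift* of a symmetric matrix $M$ has blocks $M_{ij}\Pi_{ij}$, where the $\Pi_{ij}=\Pi_{ji}^{\mathsf T}$ are doubly stochastic $k\times k$ matrices.

Fix $\tau\in(0,1)$ and $\delta\in(0,1]$. A *window* of $B$ consists of nonnegative vectors $z,m$ and a symmetric nonnegative matrix $\omega$ such that:

- **(W1)** $\sum_{ij}\omega_{ij}=1$ and $\omega_{ij}\le z_iB_{ij}z_j$.
- **(W2)** The degrees $\omega_i=\sum_j\omega_{ij}$ satisfy $\omega_i\le m_i$, and $\sum_im_i\le1+\delta$.
- **(W3)** The matrix $M_{ij}=\omega_{ij}/\sqrt{m_im_j}$ has at most $2N^\alpha$ eigenvalues above $\tau$. Each of its $k$-lifts has at most $2kN^\alpha$.

We read $0/0$ as 0. By (W2), $M$ and its lifts have norm at most 1.

**Theorem 4.1 (existence of windows)** *Suppose $B$ has zero diagonal and $\|B\|\le1$. Suppose we are given a unit vector $z_0\ge0$ with $\lambda=z_0^{\mathsf T}Bz_0\ge1/2$. In time polynomial in $N$, $1/\delta$ and $1/\ln(1/\tau)$, we can find a window with*

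$$\|z\|_2^2\le(1+\delta)\,\tau^{-P}/\lambda .$$

The proof is in section 6.1.

### 4.1 Quality of the approximation

**Theorem 4.2 (data-independent lower bound)** *For every MRF with nonnegative potentials, a labeling of expected value at least*

$$\tfrac1{64}\,k^{-1+1/(12P)}\ \mathrm{OPT}$$

*can be found in time $\exp(n^\alpha k^{O(1)}\log n)$.*

We first turn windows into disjoint sets.

**Lemma 4.3 (peeling)** *Let $w$ be symmetric nonnegative weights with zero diagonal and total $U>0$. Suppose that for every window whose $\omega$ is supported on the edges of $w$, we can compute numbers $\gamma_{ij}\in[0,1]$ with $\sum\omega_{ij}\gamma_{ij}\ge g>0$. Then we can find disjoint sets $S_1,S_2,\dots$, each with such an array $\gamma^{(r)}$, satisfying*

$$\sum_r\sum_{i,j\in S_r}w_{ij}\gamma^{(r)}_{ij}\ge2^{-7}g^2\tau^{2P}U.$$

**Proof** Let $D_i=\sum_jw_{ij}$ and $\mathrm{vol}(S)=\sum_{i\in S}D_i$, and discard isolated vertices. Repeat the following step while the remaining vertices induce weight at least $U/2$.

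Set $B_{ij}=w_{ij}/\sqrt{D_iD_j}$ on remaining pairs and 0 elsewhere. Apply theorem 4.1 with $z_0=\sqrt{D/U}$. Put $f_i=z_i/\sqrt{D_i}$ on remaining vertices and 0 elsewhere. Then $\sum D_if_i^2\le R:=4\tau^{-P}$. By (W1) and Cauchy–Schwarz,

$$g^2\le\Big(\sum w_{ij}\gamma_{ij}f_if_j\Big)^2\le2R\sum w_{ij}\gamma_{ij}\min(f_i^2,f_j^2).$$

Integrating over the level sets $S=\{i:f_i^2>t\}$ shows that a nonempty one satisfies

$$\sum_{i,j\in S}w_{ij}\gamma_{ij}\ge\frac{g^2}{2R^2}\,\mathrm{vol}(S).$$

Remove this set. When the process stops, the removed vertices touch weight at least $U/2$, so their volume is at least $U/4$. □

Smooth the marginals by setting $\pi_{ia}=\frac12(\mu_{ia}+1/k)$, and define

$$V=\tilde{\mathbb E}\,\mathrm{val},\qquad Z=\sum_{i\ne j}\sum_{a,b}W_{ij}(a,b)(\pi_{ia}+\pi_{jb}).$$

**Proposition 4.4 (rounding correlated labels)** *Let $0<\sigma\le1$, and let $\mu$ have level $\ell+1$, where $\ell\ge256(nk)^\alpha k^2\sigma^{-2}\ln k$. We can find a labeling of expected value at least $(\sigma/8)^{3P}(V-\sigma Z)$.*

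**Proof** Assume $V>\sigma Z$. Form a graph on the $nk$ vertices $ia$. Call a pair *strong* if $\mu_{ia,jb}\ge\sigma(\pi_{ia}+\pi_{jb})$. Give each strong pair the weight $W_{ij}(a,b)\mu_{ia,jb}$, and give the other pairs weight 0. The total weight is $U\ge V-\sigma Z$.

Take $\tau=\sigma/8$ and $\delta=1$, and consider a window supported on this graph. Apply lemma 2.1 to the site measure $\sum_am_{ia}$. Then

$$\mu_{ia,jb}=\mathbb E[\mu'_{ia}\mu'_{jb}]+C_{ia,jb}.\tag{3}$$

Define

$$\gamma_{ia,jb}=\frac{\mathbb E[\mu'_{ia}\mu'_{jb}]}{2\sqrt{\pi_{ia}\pi_{jb}}},\qquad G_{ia,jb}=\frac{\sqrt{m_{ia}m_{jb}}\;C_{ia,jb}}{2\sqrt{\pi_{ia}\pi_{jb}}}.$$

Both $\mu_{ia,jb}$ and $\mathbb E[\mu'_{ia}\mu'_{jb}]$ are at most $\min(\mu_{ia},\mu_{jb})\le2\sqrt{\pi_{ia}\pi_{jb}}$. Hence $\gamma\in[0,1]$ and

$$\mu_{ia,jb}\,\gamma_{ia,jb}\le\mathbb E[\mu'_{ia}\mu'_{jb}].\tag{4}$$

The matrix $G$ is PSD with trace at most 2. Since $\pi_{ia}\ge1/(2k)$, lemma 2.1 gives $\|G\|_F^2\le8k^2\ln k/\ell$. Thus (1) gives $\mathrm{tr}(MG)\le\sigma/4+\sigma/4$.

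Divide (3) by $2\sqrt{\pi_{ia}\pi_{jb}}$ and average under $\omega$. The left side is at least $\sigma$, because the pairs are strong. Therefore $\sum\omega\gamma\ge\sigma/2$, and lemma 4.3 applies with $g=\sigma/2$.

For each resulting set $S_r$, independently, draw its conditioning $\mu'$. Label the sites independently from the marginals of $\mu'$, and retain only the labels that lie in $S_r$. This gives a partial labeling $X^{(r)}$, which contains each $ia\in S_r$ with probability $\mu_{ia}$. By (4), the expected values of these partial labelings sum to at least $2^{-9}\sigma^2\tau^{2P}U$.

Keep each $X^{(r)}$ independently with probability $1/4$. A site claimed by exactly one kept labeling takes that label. Other sites are labeled arbitrarily.

The sets $S_r$ are disjoint and $\sum_a\mu_{ia}=1$. So, given $X^{(r)}$, the other kept labelings claim any fixed site with probability at most $1/4$. Each pair in $X^{(r)}$ therefore survives with probability at least $1/8$. Finally, $2^{-12}\sigma^2\tau^{2P}\ge\tau^{2P+4}\ge\tau^{3P}$, since $P\ge4$. □

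**Proof of theorem 4.2** Take $\sigma=k^{-1/(12P)}$, and compute $\mu$ of the required level with $V\ge\mathrm{OPT}/2$. Return the better of two labelings: that of proposition 4.4, and one drawn independently from $\pi$.

Since $\pi_{ia}+\pi_{jb}\le4k\,\pi_{ia}\pi_{jb}$, the second labeling has expected value at least $Z/(4k)$. Also $Z\ge V$. There are three cases.

- If $\sigma>1/8$, then $Z/(4k)\ge V/(32\sigma k)$.
- If $\sigma Z\ge V/2$, then $Z/(4k)\ge V/(8\sigma k)$.
- Otherwise the first labeling has expected value at least $\sigma^{6P}V/2=V/(2\sqrt k)$.

In every case the expected value is at least $V/(32\sigma k)$. □

## 5 Data dependent lower bounds

For games, the guarantees depend on the optimum and not on the number of labels.

**Theorem 5.1 (unique games)** *There is an absolute constant $K$ with the following property. Given $0<\varepsilon\le1/100$ and a unique game with $\mathrm{OPT}\ge1-\varepsilon$, we can find a labeling of expected value at least*

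$$\max\Big\{1-K\sqrt{\varepsilon P},\ \ K^{-1}e^{-K\varepsilon P}\Big\}$$

*in time $(nk)^{O(n^\alpha k\log k)}\,\mathrm{poly}(1/\varepsilon)$.*

Take $\alpha=K'\varepsilon\ln(1/\varepsilon)$ for a large constant $K'$, using exhaustive search if this exceeds 1. Then $\varepsilon P\le4/K'$. For fixed $k$ and $\varepsilon$, this gives value $0.99$ in time $\exp(n^{O(\varepsilon\log(1/\varepsilon))})$.

**Theorem 5.2 ($d$-to-$d$ games)** *Given $d\ge1$, $0<\nu\le1$ and a $d$-to-$d$ game with $\mathrm{OPT}\ge\nu$, we can find a labeling of expected value at least $(\nu/64d)^{4P}$ in time $\exp(n^\alpha(kd/\nu)^{O(1)}\log n)$.*

**Comparison with Arora, Barak and Steurer** The refinement of [8] in [9] gives value $1-O(\sqrt{\varepsilon/\alpha^3})$, so value $0.99$ requires $\alpha$ of order $\varepsilon^{1/3}$. For small-set expansion, [8] reaches the exponent $O(\varepsilon)$. Theorem 5.1 brings unique games within a logarithmic factor of that exponent.

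**Comparison with Steurer's $d$-to-1 algorithm** On satisfiable $d$-to-1 games, [10] obtains value $d^{-O(1/\alpha^2)}$. For $d\ge2$, theorem 5.2 gives $d^{-O(\log(e/\alpha)/\alpha)}$.

**Proof of theorem 5.2** The row and column bounds give $Z\le2d$. Compute $\mu$ with $V\ge\nu/2$, and apply proposition 4.4 with $\sigma=\nu/(8d)$. The expected value is at least $(\nu/64d)^{3P}\nu/4\ge(\nu/64d)^{4P}$. □

For unique games, let $\ell=\lceil2^{10}n^\alpha k\ln k\rceil$, and compute $\mu$ of level $\ell+1$ with $V\ge1-2\varepsilon$. Let $c_{ij}$ be the probability under $\mu$ that the constraint on $ij$ is violated. Then $\sum w_{ij}c_{ij}\le2\varepsilon$.

A partial labeling *breaks* a constraint if it labels exactly one endpoint, or labels both and violates it.

**Lemma 5.3 (rounding in a window)** *Suppose a window on the $n$ sites is supported on the edges of the game, and*

$$\sum\omega_{ij}c_{ij}+\delta\le(1-\tau)/8.$$

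*There is a random partial labeling, with $(nk)^{O(\ell)}$ outcomes, that breaks the constraint on each pair $ij$ with probability at most $4c_{ij}$. If $a_i$ is the probability that it labels site $i$, then $\sum_i\omega_ia_i\ge1/2$.*

**Proof** Apply lemma 2.1 to $m$. Put $v_i=\mathrm{tr}\,C_{ii}=\mathbb E[1-\sum_a(\mu'_{ia})^2]\le1$. Let $G$ have blocks $\sqrt{m_im_j}\,C_{ij}$, and let $\hat M$ be the lift of $M$ defined by the game.

For a permutation $\phi$, the squares of the differences $\mathbf 1[X_i=a]-\mathbf 1[X_j=\phi(a)]$ sum to twice the indicator of violation. Bounding variances by second moments gives

$$v_i+v_j-2\langle\Pi_{ij},C_{ij}\rangle\le2c_{ij}.$$

Average under $\omega$, and use $\sum_i(m_i-\omega_i)v_i\le\delta$. We obtain

$$\mathrm{tr}\,G-\mathrm{tr}(\hat MG)\le(1-\tau)/8.$$

By (1), (W3) and the choice of $\ell$,

$$\sum_im_iv_i=\mathrm{tr}\,G\le\tfrac18+\sqrt{2kn^\alpha\cdot8\ln k/\ell}\le\tfrac14.$$

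Draw $\mu'$ and a uniform $s\in(1/2,1)$. Give site $i$ the label $a$ if $\mu'_{ia}>s$. Since $\max_a\mu'_{ia}\ge\sum_a(\mu'_{ia})^2$, we have $a_i\ge1-2v_i$. Hence $\sum\omega_ia_i\ge1/2$.

A constraint $\phi$ is broken only if $s$ separates $\mu'_{ia}$ from $\mu'_{j\phi(a)}$ for some $a$. Given $\mu'$, this has probability at most $2\sum_a|\mu'_{ia}-\mu'_{j\phi(a)}|$. That is at most four times the probability of violation under $\mu'$. Now average over $\mu'$ and $\phi$. □

**Proof of theorem 5.1** We give one procedure for each bound and return the better result.

*First bound.* We repeatedly label a set of sites and remove it. Put $\Lambda=80P$.

At a given step, let $w$ denote the weights induced on the remaining sites, with total $U$ and degrees $D_i$. If $U<16\Lambda\varepsilon$, stop and label the remaining sites arbitrarily. Otherwise put $\varepsilon'=2\varepsilon/U$, so that $\Lambda\varepsilon'\le1/8$, and set

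$$w'_{ij}=w_{ij}\max(0,1-\Lambda c_{ij}),\qquad B_{ij}=\frac{w'_{ij}}{\sqrt{D_iD_j}},\qquad\tau=e^{-80\varepsilon'},\qquad\delta=\varepsilon'.$$

The vector $z_0=\sqrt{D/U}$ has $\lambda\ge1-\Lambda\varepsilon'$. Apply theorem 4.1, and let $f_i=z_i/\sqrt{D_i}$, with $f_i=0$ when $D_i=0$. With $\eta=4\Lambda\varepsilon'\le1/2$, we have

$$1\le\sum w'_{ij}f_if_j\le\sum w_{ij}f_if_j\le\sum D_if_i^2\le\frac{(1+\varepsilon')e^{\Lambda\varepsilon'}}{1-\Lambda\varepsilon'}\le1+\eta.$$

Comparing terms in this chain gives

$$\sum w_{ij}\min(1,\Lambda c_{ij})f_if_j\le\eta,\qquad\sum w_{ij}(f_i-f_j)^2\le2\eta.\tag{5}$$

On the support of $\omega$ we have $\Lambda c_{ij}<1$, so $\sum\omega_{ij}c_{ij}\le\eta/\Lambda=4\varepsilon'$. Also $1-\tau\ge40\varepsilon'$. Thus lemma 5.3 applies.

Draw its partial labeling. For $t>0$, let $S_t$ be the set of labeled sites with $f_i^2>t$, and let $\mathrm{vol}(S_t)=\sum_{i\in S_t}D_i$. Let $\mathrm{loss}(S_t)$ be the weight of the remaining constraints that touch $S_t$ but are not satisfied inside it.

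For such a constraint, either $t$ separates $f_i^2$ from $f_j^2$, or both exceed $t$ and the constraint is broken. By (5) and Cauchy–Schwarz,

$$\int_0^\infty\!\mathbb E\,\mathrm{loss}(S_t)\,dt\le\sum w_{ij}|f_i^2-f_j^2|+4\sum w_{ij}c_{ij}f_if_j\le4\sqrt\eta+4\eta\le8\sqrt\eta .$$

On the other hand,

$$\frac12\le\sum w_{ij}f_if_ja_i\le\Big(\sum D_if_i^2a_i\Big)^{1/2}(1+\eta)^{1/2}.$$

Therefore $\int_0^\infty\mathbb E\,\mathrm{vol}(S_t)\,dt=\sum D_if_i^2a_i\ge1/8$. So some outcome gives a set $S$ of positive volume with $\mathrm{loss}(S)\le64\sqrt\eta\,\mathrm{vol}(S)$.

Find such an outcome by enumeration, fix the labels on $S$, and remove $S$. This lowers $U$ by some $\Delta U\ge\mathrm{vol}(S)$, and loses at most $128\sqrt{2\Lambda\varepsilon/U}\,\Delta U$. The total loss is at most

$$16\Lambda\varepsilon+128\sqrt{2\Lambda\varepsilon}\int_0^1\frac{dU}{\sqrt U}.$$

This is $O(\sqrt{\varepsilon P})$ when $\varepsilon P\le1$. For larger $\varepsilon P$ the first bound is vacuous.

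*Second bound.* Keep the pairs with $c_{ij}\le4\varepsilon$, which have total weight at least $1/2$. Take $\tau=e^{-80\varepsilon}$ and $\delta=\varepsilon$. Lemma 5.3 applies to every window supported on these pairs.

Let $\gamma_{ij}$ be the probability that its partial labeling satisfies the constraint on $ij$. Then $\gamma_{ij}\ge a_i-4c_{ij}$, so $\sum\omega_{ij}\gamma_{ij}\ge1/2-16\varepsilon\ge1/3$.

Lemma 4.3 gives disjoint sets of sites. Use on each set its own partial labeling, and complete the result arbitrarily. The expected value is at least $2^{-8}\,9^{-1}e^{-160\varepsilon P}$. □

## 6 Algorithm and Analysis

### 6.1 Computing a window

**Proof of theorem 4.1** First suppose $\tau^{-P}\ge N$. A largest entry $B_{ij}$ is at least $\lambda/N$. Set $\omega_{ij}=\omega_{ji}=m_i=m_j=1/2$ and $z_i=z_j=(2B_{ij})^{-1/2}$, with all other entries zero. This is a window with $\|z\|_2^2\le N/\lambda$.

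Now suppose $\tau^{-P}<N$, and define

$$L=\ln\frac e\alpha,\qquad T=\frac{\alpha\ln N}{4\ln(1/\tau)},\qquad t=\lfloor T\rfloor,\qquad\theta=\frac L{2t}.$$

Then $T>L\ge1$, so $t\ge T/2$ and $\theta\le L/T<1$. With $p,q$ as in (2),

$$N^\theta\le\tau^{-P},\qquad\tau^{2t}\ge N^{-\alpha/2},\qquad(p/q)^t\le e^{-2\theta t}\le\alpha/2.\tag{6}$$

*Local search.* We maintain $x,y\ge0$ with $\|x\|_p=\|y\|_p=1$, and write $\Phi=x^{\mathsf T}By$. Start at $x=y=z_0/\|z_0\|_p$. Since $\|z_0\|_p\le N^{\theta/2}$, initially $\Phi\ge\lambda N^{-\theta}$. At all times $\|x\|_2,\|y\|_2\le1$, so $\Phi\le1$.

Define probability measures

$$u_i=x_i^p,\qquad v_j=y_j^p,\qquad\Omega_{ij}=x_iB_{ij}y_j/\Phi.$$

On the supports of $u$ and $v$, define an operator and its adjoint by

$$(Ah)_i=\frac1{u_i}\sum_j\Omega_{ij}h_j,\qquad(A^*h)_j=\frac1{v_j}\sum_i\Omega_{ij}h_i .$$

Norms of functions below are taken with respect to $u$ or $v$, as appropriate.

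Put $\xi=\delta/3$ and $\zeta=\xi^3/12$. A function $h\ge0$ *passes* for $A$ if $\|Ah\|_q\le(1+\zeta)\|h\|_p$, and similarly for $A^*$.

If $h$ fails for $A$, replace $y_j$ by $y_jh_j$ and $x_i$ by $x_i(Ah)_i^{q-1}$, and renormalize. This multiplies $\Phi$ by $\|Ah\|_q/\|h\|_p>1+\zeta$. A failure for $A^*$ is handled symmetrically. Hence there are only $O(\zeta^{-1}\ln(2N))$ updates.

We now specify at most $2+Nt$ tests, which are recomputed after every update. The search stops when all of them pass.

*Tests for the marginals.* Test $h=\mathbf 1$ for both operators. The function $A\mathbf 1$ has mean 1 and $q\ge2$, so its variance is at most $3\zeta$.

For $s\ge1+\xi$ we have $s\le2(s-1)^2/\xi^2$. Thus the rows with $(A\mathbf 1)_i>1+\xi$ have $\Omega$-mass at most $6\zeta/\xi^2=\xi/2$. The same holds for columns.

Set these rows and columns to zero and divide by $1+\xi$. Call the result $\bar\Omega$. Its total mass $\rho$ satisfies

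$$\frac1\rho\le\frac{1+\xi}{1-\xi}\le1+\delta.$$

The corresponding operators satisfy $\bar A\mathbf 1\le\mathbf 1$ and $\bar A^*\mathbf 1\le\mathbf 1$. Since $\zeta\le\xi$, every $h$ that passes for $A$ satisfies $\|\bar Ah\|_q\le\|h\|_p$, and likewise for the adjoint.

*Tests for the spectrum.* Let $F=A_t\cdots A_1$, where the factors alternate between $\bar A$ and $\bar A^*$, ending with $A_t=\bar A$. Put $r_s=2(q/p)^s$.

For each $i$ in the support of $u$, let $g_i\ge0$ be the function with $(Fh)_i=\langle g_i,h\rangle$ for all $h$. Define $g^{(0)}=g_i$ and $g^{(s)}=A_sg^{(s-1)}$. For $s=1,\dots,t$, test

$$h=(g^{(s-1)})^{\kappa},\qquad\kappa=r_{s-1}/p\ge1,$$

for whichever of $A,A^*$ corresponds to $A_s$.

Since $A_s\mathbf 1\le\mathbf 1$, Jensen's inequality gives $(g^{(s)})^\kappa\le A_sh$. When the test passes,

$$\|g^{(s)}\|_{r_s}^\kappa\le\|A_sh\|_q\le\|h\|_p=\|g^{(s-1)}\|_{r_{s-1}}^\kappa.$$

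Chaining these inequalities gives $\|Fg_i\|_{r_t}\le\|g_i\|_2$. But $(Fg_i)_i=\|g_i\|_2^2$, so $\|Fg_i\|_{r_t}\ge u_i^{1/r_t}\|g_i\|_2^2$. Therefore $\|g_i\|_2\le u_i^{-1/r_t}$.

Let $Y_{ij}=\bar\Omega_{ij}/\sqrt{u_iv_j}$, the matrix of $\bar A$ in orthonormal bases. The squared Hilbert–Schmidt norm of $F$ is

$$\mathrm{tr}\,(YY^{\mathsf T})^t=\sum_iu_i\|g_i\|_2^2\le\sum_iu_i^{1-2/r_t}\le N^{2/r_t}\le N^{\alpha/2},\tag{7}$$

by concavity and (6).

*The output.* Set

$$\omega=\frac{\bar\Omega+\bar\Omega^{\mathsf T}}{2\rho},\qquad m=\frac{u+v}{2\rho},\qquad z_i^2=\frac{x_i^2+y_i^2}{2\rho\Phi}.$$

Cauchy–Schwarz applied to $x_iy_j+y_ix_j$ gives (W1). The bounds on the marginals of $\bar\Omega$ give (W2). By (6),

$$\|z\|_2^2\le\frac1{\rho\Phi}\le(1+\delta)\tau^{-P}/\lambda.$$

For (W3), let $J$ be the $2N\times N$ matrix obtained by stacking $\mathrm{diag}\sqrt{u/(u+v)}$ and $\mathrm{diag}\sqrt{v/(u+v)}$. Then $\|J\|\le1$ and

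$$M=J^{\mathsf T}\begin{bmatrix}0&Y\\Y^{\mathsf T}&0\end{bmatrix}J.$$

Multiplication by contractions does not increase singular values. So (7) gives $\mathrm{tr}\,M^{2t}\le2N^{\alpha/2}$.

For a $k$-lift $\hat M$, expand the trace over closed walks. Their weights are nonnegative, and a product of doubly stochastic matrices has trace at most $k$. Hence $\mathrm{tr}\,\hat M^{2t}\le2kN^{\alpha/2}$.

Every eigenvalue above $\tau$ contributes at least $\tau^{2t}\ge N^{-\alpha/2}$ to these traces. This proves (W3). □

### 6.2 Summary of the algorithm

1. Solve the semidefinite relaxation once.
2. Form a weighted graph from its marginals. The vertices are sites for unique games, and site-label pairs otherwise.
3. While enough weight remains:
   - (a) compute a window by local search on (2);
   - (b) condition on sites sampled from that window;
   - (c) choose a level set and a partial labeling of it, and remove the set.
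4. Merge the partial labelings. For arbitrary potentials, also try independent rounding from $\pi$.

### 6.3 Computational cost

Step 3 runs at most $nk$ times, and always conditions the original $\mu$. The required levels therefore do not add up. Steps 1, 3(b) and 3(c) take time $(nk)^{O(\ell)}$. Step 3(a) takes polynomial time, with a factor $\mathrm{poly}(1/\varepsilon)$ for unique games. Substituting the values of $\ell$ gives the stated running times.

## 7 Consequences and limits

### 7.1 The size of hardness reductions

ETH implies that 3SAT formulas of size $v$ cannot be decided in time $2^{o(v)}$ [18].

**Corollary 7.1** *Assume ETH, and fix $k$ and $b\ge1$. Suppose a polynomial-time reduction maps 3SAT formulas of size $v$ to nonnegative MRFs with $k$ labels and $O(v^b)$ sites.*

*(a) If the optima in the two cases are at least $T$ and at most $sT$, for a computable threshold $T>0$, then $s\ge\frac1{64}k^{-1+1/(96b\ln(2eb))}$.*

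*(b) If the outputs are unique games with completeness $1-\varepsilon$ and soundness $s$, for constants $0<\varepsilon\le1/100$ and $0<s\le1/2$, then $b\ln(2eb)=\Omega(\varepsilon^{-1}\ln(1/s))$.*

**Proof** Take $\alpha=1/(2b)$, so that $P=8b\ln(2eb)$. The relaxation is solved deterministically in time $2^{o(v)}$. Our rounding proofs bound OPT from below in terms of its value. If $s$ were smaller than the guarantee of theorem 4.2 or 5.1, that value alone would decide satisfiability.

This gives (a). For (b), the first bound of theorem 5.1 forces $\varepsilon P\ge1/(4K^2)$. The second forces $K\varepsilon P\ge\ln(1/s)-\ln K$. Together they give $\varepsilon P=\Omega(\ln(1/s))$. □

### 7.2 The cost of a window

The exponent in theorem 4.1 cannot be improved by more than a factor $O(\ln(e/\alpha))$.

**Proposition 7.2** *Fix $\alpha\le1/200$ and an odd integer $h\ge1$, and let $\tau=e^{-20\alpha h}$. Let $\delta$ be sufficiently small in terms of $\alpha$ and $h$. Let $B$ be the $h$-step random walk on a sufficiently large hypercube, so that $\|B\|=1$. Every window of $B$ satisfies*

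$$\|z\|_2^2\ge\tfrac1{16}\tau^{-1/(300\alpha)}.$$

**Proof** see appendix.

This is a limit on windows only. We do not prove that the running time for unique games, or the exponent of $k$ in theorem 4.2, is optimal among all algorithms.

## References

[1] T. Cour and J. Shi. Solving Markov random fields with spectral relaxation. *AISTATS*, 2007.

[2] M. Leordeanu and M. Hebert. Efficient MAP approximation for dense energy functions. *ICML*, 2006.

[3] M. Serna, L. Trevisan and F. Xhafa. The parallel approximability of non-boolean constraint satisfaction and restricted integer linear programming. *STACS*, 1998.

[4] G. Kindler, A. Kolla and L. Trevisan. Approximation of non-boolean 2CSP. *SODA*, 2016.

[5] D. Minzer and K. Z. Zheng. Near optimal alphabet-soundness tradeoff PCPs. *STOC*, 2024.

[6] S. Khot. On the power of unique 2-prover 1-round games. *STOC*, 2002.

[7] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

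[8] S. Arora, B. Barak and D. Steurer. Subexponential algorithms for unique games and related problems. *Journal of the ACM* 62(5), 2015.

[9] D. Steurer. *On the complexity of unique games and graph expansion*. PhD thesis, Princeton University, 2010.

[10] D. Steurer. Subexponential algorithms for d-to-1 two-prover games and for certifying almost perfect expansion. Manuscript, 2010.

[11] B. Barak, P. Raghavendra and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[13] S. B. Hopkins, T. Schramm and L. Trevisan. Subexponential LPs approximate Max-Cut. *FOCS*, 2020.

[14] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer and Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. *STOC*, 2012.

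[15] D. W. Boyd. The power method for ℓp norms. *Linear Algebra and its Applications* 9, 1974.

[16] J. Komlós and E. Szemerédi. Topological cliques in graphs II. *Combinatorics, Probability and Computing* 5, 1996.

[17] J. B. Lasserre. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization* 11, 2001.

[18] R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences* 63, 2001.

[19] L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97, 1975.

## 8 Appendix

**Proof of lemma 2.1** Draw sites $i,i_1,\dots,i_\ell$ independently from the normalization of $m$. Choose $s$ uniformly in $\{0,\dots,\ell-1\}$. Sample the labels of $i_1,\dots,i_s$ from $\mu$, and condition on them to obtain $\mu'$.

Pair marginals are preserved in expectation, and $C$ is an average of PSD matrices. The chain rule for mutual information, applied to at most $\ell+1$ sites, gives

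$$\mathbb E\,I(X_i;X_{i_{s+1}}\mid X_{i_1},\dots,X_{i_s})\le\frac{\ln k}{\ell}.$$

By Pinsker's inequality, the squared Frobenius norm of a covariance block is at most twice the corresponding mutual information. Convexity of the squared norm and $(\sum m_i)^2\le4$ complete the proof. □

**Proof of proposition 7.2** Write $N=2^r$, $\beta=10\alpha$ and $s=e^{-\beta h}$, so that $\tau=s^2$. Assume $\delta\le\min\{(1-s)/2,\ s/32\}$.

The matrix $G_{ij}=\sqrt{m_im_j}\,e^{-\beta\,\mathrm{dist}(i,j)}$ is PSD, because the exponential kernel is a tensor power of a PSD matrix. The weights $\omega$ are supported at distance at most $h$, so $\mathrm{tr}(MG)\ge s$. By (1),

$$\mathrm{tr}(QG)\ge\frac{s-s^2(1+\delta)}{1-s^2}\ge\frac s4.$$

Let $H$ consist of the points whose ball of radius $r/10$ has $m$-mass at least $N^{-2\alpha}$. Let $G_H$ and $G_{H^c}$ be the two diagonal blocks of $G$, padded with zeros. Then $G\preceq2G_H+2G_{H^c}$, and

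$$\|G_{H^c}\|_F^2\le2\big(N^{-2\alpha}+2e^{-\beta r/5}\big)\le6N^{-2\alpha}.$$

Since $Q$ has rank at most $2N^\alpha$, we get $\mathrm{tr}(QG)\le2m(H)+o(1)$. For large $r$, it follows that

$$\sum_{i\in H}\omega_i\ge m(H)-\delta\ge s/16.$$

A maximal disjoint family of the heavy balls has at most $2N^{2\alpha}$ members. Doubling their radii covers $H$, and a ball of radius $r/5$ has at most $N^{0.73}$ points. Thus, for large $r$, the set $H^+$ of points within distance $h$ of $H$ has at most $N^{0.8}$ points.

Let $A$ be the one-step walk. The log-Sobolev inequality on the cube [19] states that $\langle g,(I-A)g\rangle\ge\mathrm{Ent}(g^2)/r$ under the uniform measure. For $g$ supported on $H^+$, we have $\mathrm{Ent}(g^2)\ge\ln(N/|H^+|)\,\|g\|_2^2$. So the restriction of $A$ to $H^+$ has norm at most $1-0.2\ln2\le e^{-1/8}$.

Every walk of length $h$ starting in $H$ stays in $H^+$. By (W1),

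$$\frac s{16}\le\sum_{i\in H}\sum_jz_iB_{ij}z_j\le e^{-h/8}\|z\|_2^2.$$

Since $\beta\le1/20$, we conclude that $\|z\|_2^2\ge e^{h/15}/16=\tau^{-1/(300\alpha)}/16$. □
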